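\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\fam}{\mathcal{C}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\full}{\mathcal{L}_{\mathrm{full}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sys}{\mathfrak{S}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\nx}{\mathrm{next}}
\newcommand{\mael}{\textbf{MAEL}(CD)}

\title{Decidability of epistemic logics with common and distributed knowledge\\ and partially commuting agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

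\begin{document}
\maketitle

\begin{abstract}
We study multi-agent $\mathbf{S5}$ models in which the indistinguishability relations of two agents commute whenever the agents are adjacent in a given graph $\Gamma$. The language has individual knowledge, distributed knowledge among all agents, and common knowledge for the coalitions in a given family $\fam$. We prove that satisfiability is decidable if and only if $\Gamma$ has no triangle, no member of $\fam$ contains a cycle, and no 4-cycle has each of its two diagonals inside a member of $\fam$. The same condition characterizes the finite model property. In particular, decidability holds exactly for triangle-free graphs without common knowledge, and exactly for forests with common knowledge among all agents. The latter criterion also holds for the language with common and distributed knowledge for all coalitions. When both group operators refer only to the set of all agents, we determine the complexity for each fixed forest with an edge: satisfiability is \textbf{NExpTime}-complete if the edges form a matching, and \textbf{2ExpTime}-complete otherwise.
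\end{abstract}

\section{Introduction}

A satisfiability test for an epistemic logic tells the designer of a distributed system whether a specification of the agents' knowledge can be met. With this application in view, Goranko and Shkatov~\cite{GS08} gave an exponential-time tableau procedure for the logic \mael, which has individual knowledge and common and distributed knowledge among all agents. The procedure was extended to all coalitions in~\cite{AGS13}. Both papers leave the relations of different agents unconstrained, and both obtain their models by unwinding into a tree.

The architecture of a system often does constrain these relations. A basic example is the commutation law
\[ \K_a\K_b\varphi \leftrightarrow \K_b\K_a\varphi . \]
It says that the local states of $a$ and $b$ are independent once their common knowledge is fixed. Equivalently, $\K_a\K_b\varphi$ already implies that $\varphi$ is common knowledge between them. The law holds in the full systems of Lomuscio, van der Meyden and Ryan~\cite{LMR00}, and Burigana et al.~\cite{BFMT23} proposed it for cooperating agents in epistemic planning. It forces squares into the models, so tree-unwinding is no longer available. We ask which pairs of agents can be required to commute, and which coalitions can be given common knowledge operators, without losing decidability.

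Record the commuting pairs as the edges of a graph $\Gamma$. The closest earlier results concern particular graphs. A single edge gives $\mathbf{S5}\times\mathbf{S5}$, which is decidable~\cite{Seg73} and \textbf{NExpTime}-complete~\cite{Marx99}. A triangle gives an undecidable logic, by a theorem of Maddux~\cite{Mad80}. Complete bipartite graphs correspond to products of two epistemic logics. These are decidable if at most one factor has common knowledge, and undecidable if both factors have common knowledge among two or more agents~\cite{GKWZ03}. Stars are also related to the fusions over a shared $\mathbf{S5}$ modality studied in~\cite{KSW26}. We know of no earlier classification covering arbitrary graphs. Our results are the following.

\begin{enumerate}
\item For every graph $\Gamma$ and every family $\fam$ of coalitions with common knowledge operators, we determine whether satisfiability is decidable and whether the finite model property holds (Theorem~\ref{thm:main}). There are exactly three obstructions: a triangle, a cycle inside a coalition, and a 4-cycle each of whose diagonals lies inside a coalition. Here distributed knowledge refers to the set of all agents, as in~\cite{GS08}.
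\item With common and distributed knowledge for all coalitions, satisfiability is decidable exactly when $\Gamma$ is a forest (Corollary~\ref{cor:main}).
\item For the language of \mael\ and each fixed graph on at least two agents, satisfiability is \textbf{ExpTime}-complete, \textbf{NExpTime}-complete, \textbf{2ExpTime}-complete or undecidable, and we determine which (Theorem~\ref{thm:complexity}). The first case is the edgeless one of~\cite{GS08}.
\end{enumerate}

The main work is to show that the three obstructions are the only ones. We replace the tree by a right-angled building~\cite{Davis08}, presented through traces~\cite{DR95}. On the part of the building that a formula can inspect, we rank the agents state by state. The ranking allows the filtration known for products with $\mathbf{S5}$~\cite{Seg73,GSh98} to be applied to all edges of $\Gamma$ together, even when $\Gamma$ has cycles. The undecidability results rest on Maddux's theorem and on domino problems for the plane and for surface groups.

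\section{Syntax and semantics}

\subsection{Syntax}

Fix a finite set $\Sigma$ of at least two agents and a countably infinite set of atoms. A \emph{coalition} is a non-empty subset of $\Sigma$. The language $\full$ is given by
\[ \varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \D_G\varphi \mid \C_A\varphi, \]
where $G$ and $A$ are coalitions. We write $\K_a$, $\D$ and $\C$ for $\D_{\{a\}}$, $\D_\Sigma$ and $\C_\Sigma$. For a family $\fam$ of coalitions, $\lang(\fam)$ is the fragment with the operators $\K_a$ ($a\in\Sigma$), $\D$, and $\C_A$ ($A\in\fam$). The language of \mael\ is $\lang(\{\Sigma\})$.

\subsection{Semantics}

Let $\Gamma$ be an undirected graph on $\Sigma$ without loops. We write $N(a)$ for the set of neighbours of $a$, and $\Gamma[A]$ for the subgraph induced on $A$.

\begin{definition}
A \emph{$\Gamma$-pseudo-model} consists of a non-empty set $S$ of states, a valuation of the atoms, and an equivalence relation $R_G$ on $S$ for each coalition $G$, such that, writing $R_a$ for $R_{\{a\}}$,
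\begin{enumerate}
\item $R_H\subseteq R_G$ whenever $G\subseteq H$;
\item $R_a\circ R_b=R_b\circ R_a$ for every edge $ab$ of $\Gamma$.
\end{enumerate}
It is a \emph{$\Gamma$-model} if $R_G=\bigcap_{a\in G}R_a$ for every $G$.
\end{definition}

The formula $\D_G\varphi$ is true at $s$ if $\varphi$ is true throughout the $R_G$-class of $s$. The formula $\C_A\varphi$ is true at $s$ if $\varphi$ is true at all states \emph{$A$-reachable} from $s$, that is, reachable by finitely many steps along the relations $R_a$ with $a\in A$. A formula is \emph{$\Gamma$-satisfiable} if it is true at some state of a $\Gamma$-model. A language has the \emph{finite model property over $\Gamma$} if each of its $\Gamma$-satisfiable formulae is satisfied in a finite $\Gamma$-model.

The $R_a$-class $[s]_a$ of $s$ is called an \emph{$a$-class}. For an edge $ab$, the relation $R_a\circ R_b$ is an equivalence, and we call its classes \emph{$ab$-rectangles}. Within an $ab$-rectangle, every $a$-class meets every $b$-class. Since the identity commutes with every relation, a $\Gamma[A]$-model becomes a $\Gamma$-model when the agents outside $A$ are given the identity relation.

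\begin{definition}
The pair $(\Gamma,\fam)$ is \emph{tame} if
\begin{description}
\item[(T1)] $\Gamma$ has no triangle;
\item[(T2)] $\Gamma[A]$ is a forest for every $A\in\fam$;
\item[(T3)] there are no 4-cycle $a,b,c,d$ in $\Gamma$ and $A,B\in\fam$ with $\{a,c\}\subseteq A$ and $\{b,d\}\subseteq B$.
\end{description}
\end{definition}

\begin{example}
For a ring of five agents, the family of all proper coalitions gives a tame pair, while $\{\Sigma\}$ does not. For the ring $1,2,3,4$, the family $\{\{1,2,3\}\}$ gives a tame pair, while $\{\{1,3\},\{2,4\}\}$ does not.
\end{example}

\section{Pseudo-models and rankings}

This section gives a sufficient condition for replacing a $\Gamma$-model by a finite one. Pseudo-models are the usual intermediate step for distributed knowledge~\cite{FHV92,GS08,AGS13}, but we need a passage back to models that preserves commutation and finiteness. The following one is in the spirit of the copying constructions for intersection modalities~\cite{PT91}.

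\begin{lemma}\label{lem:pseudo}
If $\theta\in\full$ is satisfied in a $\Gamma$-pseudo-model with $m<\infty$ states, then it is satisfied in a $\Gamma$-model with at most $m^{1+|\Sigma|2^{|\Sigma|}}$ states.
\end{lemma}

\begin{proof}
Call a coalition \emph{large} if it has at least two members. For each large $G$ and each class $Z$ of $\bigcap_{a\in G}R_a$, fix a map $\pi_{G,Z}$ from $\mathbb{Z}_m$ onto the set of $R_G$-classes contained in $Z$.

Consider pairs $(s,x)$, where $s\in S$ and $x=(x_{a,G})$ is an array over $\mathbb{Z}_m$ indexed by large $G$ and $a\in G$. Write $x_a$ for the part of $x$ with first index $a$. The pair is \emph{correct at $G$} if
\[ s\in\pi_{G,Z}\Bigl(\sum_{a\in G}x_{a,G}\Bigr),\qquad\text{where } Z=\bigcap_{a\in G}[s]_a . \]
A pair can be made correct at $G$ by changing any one entry $x_{a,G}$, and this affects no other coalition. The new states are the pairs correct at all large $G$. Atoms are evaluated on the first component, and $(s,x)\,R'_a\,(t,y)$ holds iff $s\,R_a\,t$ and $x_a=y_a$. Put $R'_G=\bigcap_{a\in G}R'_a$.

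The first projection is onto $S$. If $(s,x)\,R'_G\,(t,y)$ and $G$ is large, the two pairs have the same $Z$ and the same sum, so $s\,R_G\,t$. For singletons this holds by definition. Conversely, let $(s,x)$ be a state and $s\,R_G\,t$. Then $(t,x)$ is correct at every large $H\subseteq G$. At every other large $H$ we correct it by changing an entry $x_{b,H}$ with $b\notin G$. This gives a state $(t,y)$ that is $R'_G$-related to $(s,x)$. So the projection is a bounded morphism for all the relations, and it preserves the truth of all formulae.

Finally, let $ab$ be an edge and $(s,x)\,(R'_b\circ R'_a)\,(t,y)$. Then $Z=[s]_a\cap[t]_b$ is non-empty. With $G=\{a,b\}$, choose $u\in\pi_{G,Z}(x_{a,G}+y_{b,G})$ and put $z_a=x_a$, $z_b=y_b$. Every other large coalition has a member outside $G$, so $z$ can be completed to make $(u,z)$ a state. Then $(s,x)\,R'_a\,(u,z)\,R'_b\,(t,y)$. By symmetry, $R'_a$ and $R'_b$ commute.
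\end{proof}

\begin{definition}
An \emph{$(h,\ell)$-ranking} of a $\Gamma$-model is a family of maps $r_a$ ($a\in\Sigma$) from $S$ to one linearly ordered set of size at most $h$, satisfying three conditions.
\begin{description}
\item[(R1)] $r_a$ is constant on each $a$-class and on each $ab$-rectangle with $b\in N(a)$.
\item[(R2)] $r_a(s)\ne r_b(s)$ for every edge $ab$ and state $s$.
\end{description}
The \emph{owner} of an $ab$-rectangle is the one of $a,b$ that has the greater rank on it. The nodes of the \emph{ownership graph} are the classes, tagged with their agents, and the rectangles, tagged with their edges. A rectangle owned by $a$ is joined to the $a$-classes that it contains.
\begin{description}
\item[(R3)] Every non-backtracking walk in the ownership graph has at most $\ell$ edges.
\end{description}
\end{definition}

\begin{lemma}\label{lem:filter}
If $\theta\in\full$ is satisfied in a $\Gamma$-model with an $(h,\ell)$-ranking, then it is satisfied in a finite $\Gamma$-model of size bounded by a computable function of $|\theta|$, $|\Sigma|$, $h$ and $\ell$.
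\end{lemma}

\begin{proof}
Consider first any rooted forest of height at most $\ell$ with labels from a finite set. Define the \emph{shape} of a node recursively as its label together with the set of shapes of its children. Define its \emph{colour} as the sequence of shapes on the path from its root to the node. The number of colours is finite and computably bounded. The colour of a node determines its label, the colour of its parent, if any, and the set of colours of its children.

Let $\Phi$ be the set of subformulae of $\theta$. By (R3), the ownership graph is a forest, of height at most $\ell$ for any choice of roots. By (R1), all classes in one component belong to the same agent and have the same rank, which we call the rank of the component. We label and colour the components in decreasing order of rank. The label of a rectangle consists of its edge, its owner and the owner's rank. The label of an $a$-class $X$ consists of
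\begin{itemize}
\item $a$ and its rank on $X$;
\item the formulae $\K_a\psi$ and $\C_A\psi$, with $a\in A$, that belong to $\Phi$ and are true on $X$;
\item the colours of the $ab$-rectangles containing $X$ that are owned by $b$, for $b\in N(a)$.
\end{itemize}
The last colours are already defined, since those rectangles lie in components of greater rank. After at most $h$ rounds, all nodes are coloured from a computably bounded set.

Let $\kappa_a(s)$ and $\kappa_{ab}(s)$ be the colours of the $a$-class and the $ab$-rectangle of $s$. They have two properties.
\begin{enumerate}
\item[(i)] $\kappa_a(s)$ determines $\kappa_{ab}(s)$. Indeed, the latter is the only colour with edge $ab$ among those in the label of $[s]_a$ and those of its neighbours.
\item[(ii)] $\kappa_{ab}(s)$ determines the owner of the rectangle and the set of colours of the owner's classes in it.
\end{enumerate}
Let $s^*$ consist of the set of members of $\Phi$ true at $s$ and the tuple $(\kappa_a(s))_{a\in\Sigma}$. The states of a finite pseudo-model are the objects $s^*$, with atoms evaluated on the first component. Put $s^*\,R^*_G\,t^*$ iff $\kappa_a(s)=\kappa_a(t)$ for all $a\in G$, and $s,t$ agree on all $\D_H\psi\in\Phi$ with $H\subseteq G$. These are equivalence relations that shrink as $G$ grows, and $R^*_a$ is just equality of $\kappa_a$.

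We claim that, for every edge $ab$,
\[ s^*\,(R^*_a\circ R^*_b)\,t^* \quad\text{iff}\quad \kappa_{ab}(s)=\kappa_{ab}(t). \]
The forward implication follows from (i). For the converse, suppose that the common owner is $a$. By (ii), the rectangle of $t$ contains an $a$-class of colour $\kappa_a(s)$. This class meets $[t]_b$ in some state $u$, and $s^*\,R^*_a\,u^*\,R^*_b\,t^*$. If the owner is $b$, intersect $[s]_a$ with a $b$-class of colour $\kappa_b(t)$ in the rectangle of $s$. This proves the claim, so $R^*_a$ and $R^*_b$ commute.

By induction, each member of $\Phi$ has the same truth value at $s$ and at $s^*$. Witnesses for false modal formulae are preserved, since $s\,R_G\,t$ implies $s^*\,R^*_G\,t^*$. A true $\D_G\psi$ is carried along $R^*_G$ by definition, and a true $\C_A\psi$ is carried along $R^*_a$, for $a\in A$, by the labels. Now apply Lemma~\ref{lem:pseudo}.
\end{proof}

\begin{theorem}\label{thm:forest}
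If $\Gamma$ is a forest, then $\full$ has the finite model property over $\Gamma$, and $\Gamma$-satisfiability for $\full$ is decidable.
\end{theorem}

\begin{proof}
Root each tree of $\Gamma$, and in any $\Gamma$-model let $r_a(s)$ be the depth of $a$. An agent owns only the rectangles of the edge to its parent. Hence each class has at most one neighbour in the ownership graph, and we have a $(|\Sigma|,2)$-ranking. By Lemma~\ref{lem:filter}, it suffices to examine the models up to a computable size.
\end{proof}

\section{Decision procedure for tame pairs}

\subsection{Overview of the construction}

Let $(\Gamma,\fam)$ be tame, and let $\theta\in\lang(\fam)$ be true at a state $s_0$ of a $\Gamma$-model $\M$. We produce a ranked model of $\theta$ in three phases: we unwind $\M$, truncate the result, and rank what remains.

We may assume that $\M$ is countable. To see this, close $\{s_0\}$ under chosen witnesses for commutation and for false modal subformulae of $\theta$, taking whole witnessing paths for $\C_A$, and restrict $\M$ to the resulting set.

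\subsection{Unwinding phase}

An \emph{$a$-letter} is a pair $(a,i)$ with $i\in\mathbb{N}$. A \emph{trace} is a finite word of letters, taken up to exchanging consecutive letters whose agents are adjacent in $\Gamma$. We use the standard partial order on the occurrences of letters in a trace~\cite{DR95}, and call the occurrences simply letters. The order is the transitive closure of the relation ``$x$ precedes $y$, and their agents are equal or non-adjacent''. Thus incomparable letters have adjacent agents, and if $y$ covers $x$, then their agents are not adjacent. A trace can be written as $gx$ exactly when its letter $x$ is maximal.

A trace is \emph{reduced} if no letter covers a letter of the same agent. Let $\Delta$ be the set of reduced traces and $\varepsilon$ the empty trace. Deleting a maximal letter keeps a trace reduced. Let $w/a$ be $w$ without its maximal $a$-letter, if it has one, and $w$ otherwise. Put $w\sim_a w'$ iff $w/a=w'/a$.

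\begin{lemma}\label{lem:traces}
Let $w\in\Delta$ and $a\in\Sigma$.
\begin{enumerate}
\item[(a)] The trace $w$ has at most two maximal letters, and at most one whose agent is in $N(a)$.
\item[(b)] The trace $g=w/a$ has no maximal $a$-letter. The $\sim_a$-class of $w$ consists of $g$, called its \emph{base}, and all traces $g(a,i)$.
\item[(c)] Let $b\in N(a)$ and $g=(w/a)/b$. The traces reachable from $w$ by $\sim_a$ and $\sim_b$ are the traces $g\alpha\beta$, where $\alpha$ is empty or an $a$-letter and $\beta$ is empty or a $b$-letter. We have $(g\alpha\beta)/a=g\beta$ and $(g\alpha\beta)/b=g\alpha$. A letter $\alpha$ has the same letters below it in $g\alpha$ and in $g\alpha\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The agents of maximal letters are pairwise adjacent, and $\Gamma$ has no triangle.

(b) Any two $a$-letters are comparable, so a maximal $a$-letter remaining after the deletion would have been covered by the deleted one. Conversely, suppose $g$ has no maximal $a$-letter. Each $a$-letter $y$ of $g$ has a cover $z$, whose agent is not adjacent to $a$. So $y<z<(a,i)$ in $g(a,i)$, and this trace is reduced.

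(c) An $a$-letter never covers a $b$-letter. Hence appending or deleting a maximal $a$-letter does not change which $b$-letters are maximal, and the same holds with $a$ and $b$ exchanged. Together with (b), this gives all assertions but the last. The last holds because appending $\beta$ does not change the order on $g\alpha$.
\end{proof}

The next lemma extends to all triangle-free graphs the unwinding of commuting frames into products of trees~\cite{GSh98}.

\begin{lemma}\label{lem:unwind}
There is a map $f:\Delta\to S$ with $f(\varepsilon)=s_0$ that, for every $a$, maps each $\sim_a$-class onto an $a$-class of $\M$.
\end{lemma}

\begin{proof}
We define $f$ by induction on length, ensuring the following whenever $g$ has no maximal $a$-letter:
\begin{quote}
$(*)$ the sequence $(f(g(a,i)))_{i\in\mathbb{N}}$ lies in $[f(g)]_a$ and takes each value in it infinitely often.
\end{quote}
By Lemma~\ref{lem:traces}, the traces of length $n\ge1$ are partitioned into \emph{lines} $\{g(a,i)\}_i$, consisting of traces with one maximal letter, and \emph{matrices} $\{g(a,i)(b,j)\}_{i,j}$, consisting of traces with two. Each instance of $(*)$ with $|g|=n-1$ concerns either a line, or a row or column of a matrix. The latter happens exactly when $g$ has a maximal letter with agent in $N(a)$. We can therefore treat the lines and matrices independently. On a line, choose any sequence satisfying $(*)$.

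For a matrix, put $v_i=f(g(a,i))$ and $t_j=f(g(b,j))$. These sequences already satisfy $(*)$. We need entries $u_{ij}\in[v_i]_b\cap[t_j]_a$ such that, for each $j$, every member of $[t_j]_a$ is $u_{ij}$ for infinitely many $i$, and symmetrically for each $i$. If $u\in[t_j]_a$, then $[u]_b$ meets $[f(g)]_a$ by commutation. So $u\in[v_i]_b$ for infinitely many $i$, and $u$ is a permitted entry in infinitely many cells $(i,j)$. The symmetric statement holds as well.

List the countably many tasks ``put $u$ in this row or column'' so that each occurs infinitely often. Carry them out in order, using a permitted cell that is still empty; only finitely many cells are occupied at any step. Fill each remaining cell from the non-empty set $[v_i]_b\cap[t_j]_a$, and put $f(g(a,i)(b,j))=u_{ij}$.
\end{proof}

\subsection{Truncation phase}

Let $A_1,\dots,A_q$ list the members of $\fam$ and all singletons, and extend the list periodically by $A_{p+q}=A_p$. Define the \emph{stage} of an $a$-letter $x$ in a trace recursively:
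\[ \st(x)=\min\{\,p\ge1 \mid a\in A_p \text{ and } p\ge\st(y)\text{ for all } y<x\,\}. \]
The stage is monotone, and it depends only on $a$ and on the part of the trace below $x$. Let $\st(w)$ be the greatest stage of a letter of $w$, with $\st(\varepsilon)=0$.

Let $d$ be the modal depth of $\theta$ and $k=qd$. The states of the model $\U$ are the pairs $(w,s)$ with $w\in\Delta$, $\st(w)\le k$ and $s\,R_\Sigma\,f(w)$. Atoms are evaluated on $s$. Two states $(w,s)$ and $(w',s')$ are indistinguishable for $a$ iff $w\sim_a w'$, and coalitions receive the intersections of these relations.

\begin{lemma}\label{lem:truncate}
$\U$ is a $\Gamma$-model, and $\theta$ is true at $(\varepsilon,s_0)$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:traces}(c), $\st(g\alpha\beta)=\max\{\st(g\alpha),\st(g\beta)\}$. So the pairs $(\alpha,\beta)$ that survive the truncation form a Cartesian product, which gives commutation.

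We show by induction on $\psi\in\lang(\fam)$ that, if $\st(w)\le qj$ and $\psi$ has modal depth at most $d-j$, then $\psi$ is true at $(w,s)$ in $\U$ iff it is true at $s$ in $\M$. Atoms and Boolean connectives are immediate.

Distinct $\sim_a$-equivalent traces have different multisets of $a$-letters, so they are not $\sim_b$-equivalent for any $b\ne a$. Hence the class of $(w,s)$ for the coalition $\Sigma$ is $\{(w,t)\mid s\,R_\Sigma\,t\}$. This settles the case of $\D$.

Since $\K_a$ is equivalent to $\C_{\{a\}}$, it remains to treat $\C_A\chi$ with $A$ in our list. Here $j<d$. Choose $p$ with $qj<p\le q(j+1)$ and $A_p=A$. The set of traces of stage at most $p$ contains $w$ and is closed under $\sim_a$ for $a\in A$. So all traces $A$-reachable from $w$ in $\Delta$ have stage at most $q(j+1)\le k$. By Lemma~\ref{lem:unwind}, the second components of the states $A$-reachable from $(w,s)$ are exactly the states $A$-reachable from $s$. The induction hypothesis for $\chi$ and $j+1$ completes the proof.
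\end{proof}

\subsection{Ranking phase}

By (T2), each $\Gamma[A_p]$ is a forest. Root its trees, and let $\delta_p(a)$ be the depth of $a\in A_p$. Also fix a bijection $\delta_0:\Sigma\to\{0,\dots,|\Sigma|-1\}$. Call a letter \emph{ordinary} if some letter below it has the same stage. The \emph{rank} of an $a$-letter is
\[ (p,\delta_p(a))\ \text{ if it is ordinary and of stage } p,\qquad (0,\delta_0(a))\ \text{ if it is not ordinary.} \]
Ranks are ordered lexicographically. Let $r_a(w,s)$ be the rank of the appended letter in $(w/a)(a,0)$. This trace is in $\Delta$, though it need not survive the truncation.

\begin{lemma}\label{lem:rank}
The maps $r_a$ form a $((k+1)|\Sigma|,\,8k+4)$-ranking of $\U$.
\end{lemma}

\begin{proof}
If the appended letter is ordinary, it shares its stage with a letter of $w$. So the first component of every rank used is at most $k$. The rank of a letter depends only on its agent and the part of the trace below it, so (R1) follows from Lemma~\ref{lem:traces}(b,c). Condition (R2) holds because $\delta_0$ is injective and adjacent members of $A_p$ have different depths.

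For (R3), take a non-backtracking walk. After dropping at most two edges, it has the form
\[ X_0,Q_1,X_1,\dots,Q_m,X_m, \]
where the $X_i$ are $a$-classes for one agent $a$, and $Q_i$ is an $ab_i$-rectangle owned by $a$. We have $X_{i-1}\ne X_i$. We also have $b_i\ne b_{i+1}$, because $X_i$ lies in only one $ab_i$-rectangle.

Let $g_i$ be the base of $X_i$. By Lemma~\ref{lem:traces}(c), $g_i$ arises from $g_{i-1}$ by deleting, replacing or appending a maximal $b_i$-letter. After a replacing or appending step, $g_i$ has a maximal $b_i$-letter. By Lemma~\ref{lem:traces}(a) it then has no maximal $b_{i+1}$-letter, so the next step appends. The walk therefore consists of deleting steps, then at most one replacing step, then appending steps. Deleting steps become appending steps when the walk is reversed. It thus suffices to show that a run of appending steps has length at most $2k$, for then $m\le4k+1$.

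Suppose such a run leads from $g$ to $gy_1\cdots y_n$. The agents of the $y_i$ lie in $N(a)$, so no two are adjacent, and $y_1<\dots<y_n$. Append $x=(a,0)$ to this trace. By Lemma~\ref{lem:traces}(c), $x$ has the same letters below it as in $gx$, so it is incomparable with every $y_i$. On the rectangle in which $y_i$ is appended, the two agents have the ranks of $x$ and $y_i$. Since $a$ owns that rectangle,
\begin{equation}\label{eq:rank}
\text{the rank of each } y_i \text{ is less than the rank of } x.
\end{equation}
The stages of the $y_i$ are non-decreasing and lie in $\{1,\dots,k\}$. If $n>2k$, then three consecutive letters have the same stage $p$. The last two of them, say $y$ and $y'$, are ordinary, and their agents $b$ and $b'$ are distinct members of $A_p\cap N(a)$. By~\eqref{eq:rank}, $x$ is ordinary, of some stage $p'\ge p$.

If $p'=p$, then~\eqref{eq:rank} says that $a$ has two neighbours of smaller depth in the rooted forest $\Gamma[A_p]$. This is impossible.

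If $p'>p$, choose $z$ maximal among the letters of stage $p'$ below $x$. By monotonicity of stages, $x$ covers $z$. As the trace is reduced, the agent $c$ of $z$ differs from $a$. Both $a$ and $c$ belong to $A_{p'}$. The letter $z$ is neither equal to nor below $y$ or $y'$, since its stage is greater. It is not above either of them, since $x$ is not. Hence $z$ is incomparable with both, and $c$ is adjacent to $b$ and $b'$. Now $a,b,c,b'$ is a 4-cycle with $\{a,c\}\subseteq A_{p'}$ and $\{b,b'\}\subseteq A_p$. Neither coalition is a singleton, so both belong to $\fam$, contrary to (T3). Thus $n\le2k$.
\end{proof}

\begin{theorem}\label{thm:tame}
If $(\Gamma,\fam)$ is tame, then every $\Gamma$-satisfiable $\theta\in\lang(\fam)$ is satisfied in a finite $\Gamma$-model of size bounded by a computable function of $|\theta|$ and $|\Sigma|$. Hence $\Gamma$-satisfiability for $\lang(\fam)$ is decidable.
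\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:truncate}, \ref{lem:rank} and~\ref{lem:filter}, noting that $k\le2^{|\Sigma|}|\theta|$. The decision procedure examines all $\Gamma$-models over the atoms of $\theta$ up to the bound.
\end{proof}

\section{Undecidability and the classification}

\subsection{Undecidability}

We use two published results. The first is Maddux's theorem~\cite{Mad80}; see~\cite[Ch.~8]{GKWZ03} for its modal form. It implies that satisfiability of modal formulae in frames with three pairwise commuting equivalence relations is undecidable.

The second concerns the \emph{domino problem} for a group $H$ with generators $h_1,\dots,h_r$. An instance is a finite set $T$ with relations $E_1,\dots,E_r\subseteq T\times T$. The question is whether there is a map $\lambda:H\to T$ with $(\lambda(g),\lambda(gh_i))\in E_i$ for all $g$ and $i$. This problem is undecidable for $\mathbb{Z}^2$~\cite{Berger66} and for the fundamental group of every closed orientable surface of genus at least two~\cite{ABM19}.

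\begin{lemma}\label{lem:undec}
If $(\Gamma,\fam)$ is not tame, then $\Gamma$-satisfiability for $\lang(\fam)$ is undecidable and the finite model property fails. Both assertions hold already for formulae without $\D$.
\end{lemma}

\begin{proof}
If $\Gamma$ has a triangle, undecidability follows from Maddux's theorem, by giving the other agents the identity relation.

Suppose that $\Gamma$ has no triangle. If (T2) fails for $A\in\fam$, let $Z$ be a shortest cycle in $\Gamma[A]$ and put $B=A$. Otherwise, let the 4-cycle $Z$ and the coalitions $A,B$ violate (T3). In either case $Z$ is an induced cycle of length at least four. Consider the Coxeter group
\[ W=\langle\, a\in Z \mid a^2=1,\ ab=ba \text{ for each edge } ab \text{ of } Z\,\rangle . \]
We recall some standard facts~\cite{Davis08}. The elements of $W$ correspond to the reduced traces over $Z$ with a single letter for each agent. Right multiplication by $a$ deletes the maximal $a$-letter if there is one, and appends one otherwise. If $|Z|=4$, then $W$ is the product of two infinite dihedral groups, one for each diagonal, and contains $\mathbb{Z}^2$. If $|Z|\ge5$, then $W$ is the reflection group of a compact right-angled hyperbolic polygon, and contains the fundamental group of a closed orientable surface of genus at least two.

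So $W$ has a subgroup $H=\langle h_1,\dots,h_r\rangle$ with undecidable domino problem. An instance is solvable iff there is a map $\lambda:W\to T$ with $(\lambda(w),\lambda(wh_i))\in E_i$ for all $w\in W$ and all $i$. Indeed, such a map restricts to $H$, and a solution on $H$ can be copied to each left coset.

Take atoms $p_a$ for $a\in Z$, and regard the members of $T$ as further atoms. Put
\[ [a]\psi = \bigl(p_a\to\K_a(\neg p_a\to\psi)\bigr)\wedge\bigl(\neg p_a\to\K_a(p_a\to\psi)\bigr). \]
For each $i$, fix a word $a_1\cdots a_m$ representing $h_i$, and let $[h_i]$ be $[a_1]\cdots[a_m]$. Let $\chi$ be the conjunction of
\begin{enumerate}
\item $\neg[a]\bot$, for $a\in Z$;
\item $(p_a\to\K_b p_a)\wedge(\neg p_a\to\K_b\neg p_a)$, for distinct $a,b\in Z$;
\item a formula saying that exactly one member of $T$ is true;
\item $t\to[h_i]\bigvee\{t'\mid(t,t')\in E_i\}$, for $t\in T$ and $1\le i\le r$.
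\end{enumerate}
We claim that $\C_A\C_B\chi$ is $\Gamma$-satisfiable iff the instance is solvable.

Given $\lambda$, take $W$ as the set of states. For $a\in Z$ the $a$-classes are the sets $\{w,wa\}$, and the other agents get the identity. This is a $\Gamma$-model, because $Z$ is induced. Let $p_a$ be true at $w$ iff $w$ has an odd number of $a$-letters, and let $t\in T$ be true at $w$ iff $\lambda(w)=t$. Then $[a]\psi$ is true at $w$ iff $\psi$ is true at $wa$, and $\chi$ is true everywhere.

Conversely, let $\C_A\C_B\chi$ be true at a state $s_0$ of a $\Gamma$-model. By induction on length we define $f:W\to S$, with $f(\varepsilon)=s_0$, such that
\begin{itemize}
\item $f(w)\,R_a\,f(w/a)$ for each $a\in Z$;
\item $p_a$ has the same value at $f(w)$ as at $s_0$ iff $w$ has an even number of $a$-letters;
\item $\chi$ is true at $f(w)$.
\end{itemize}
If $w=ga$ has one maximal letter, use conjunct~1 to choose $f(w)\in[f(g)]_a$ with the opposite value of $p_a$. If $w=gab$ has two, use commutation to choose $f(w)\in[f(ga)]_b\cap[f(gb)]_a$. In both cases conjunct~2 gives the required parities. For the third property, write the trace $w$ as $uv$, with the agents of $u$ in $A$ and those of $v$ in $B$. This is trivial if $Z\subseteq A$, and otherwise holds because the letters of the two diagonals commute. Following the prefixes of $uv$ shows that $f(u)$ is $A$-reachable from $s_0$ and $f(w)$ is $B$-reachable from $f(u)$.

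For all $w$ and $a$, the states $f(w)$ and $f(wa)$ are $R_a$-related and differ on $p_a$. So if $[a]\psi$ is true at $f(w)$, then $\psi$ is true at $f(wa)$. By conjuncts 3 and~4, the members of $T$ true at the states $f(w)$ give a solution. This proves the claim and undecidability.

For each formula used above, including those of the triangle case, $\Gamma$-satisfiability amounts to satisfiability of an effectively given first-order theory. One expands the prefix $\C_A\C_B$ into all the corresponding finite strings of operators $\K_a$ and takes the standard translation. So the unsatisfiable formulae of these forms are recursively enumerable. The finite model property would make the satisfiable ones recursively enumerable too, contradicting undecidability.
\end{proof}

\subsection{The classification}

\begin{theorem}[Classification]\label{thm:main}
For every graph $\Gamma$ on $\Sigma$ and every family $\fam$ of coalitions, the following are equivalent:
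\begin{enumerate}
\item $\Gamma$-satisfiability for $\lang(\fam)$ is decidable;
\item $\lang(\fam)$ has the finite model property over $\Gamma$;
\item $(\Gamma,\fam)$ is tame.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:tame} and Lemma~\ref{lem:undec}.
\end{proof}

\begin{corollary}\label{cor:main}
For $\lang(\emptyset)$, $\Gamma$-satisfiability is decidable iff $\Gamma$ has no triangle. For each of $\lang(\{\Sigma\})$ and $\full$, it is decidable iff $\Gamma$ is a forest.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, together with Theorem~\ref{thm:forest} for $\full$.
\end{proof}

\section{Complexity for the language of \mael}

In this section $\Gamma$ is a fixed forest and $\theta\in\lang(\{\Sigma\})$. The proof of Theorem~\ref{thm:forest} gives a tower of exponentials whose height grows with the depth of $\Gamma$. We show that two exponentials always suffice, by an elimination procedure in the tradition of Pratt~\cite{Pratt79}.

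\subsection{Upper bounds}

Let $\Phi$ be the set of subformulae of $\theta$ and $\nu=2^{|\Phi|}$. A \emph{type} is a subset of $\Phi$ that respects the Boolean connectives and contains $\psi$ whenever it contains $\K_a\psi$, $\D\psi$ or $\C\psi$. Two types are \emph{twins} if they contain the same formulae of these three forms.

\begin{definition}
An \emph{$a$-view} is a non-empty set $X$ of types, tagged with $a$ and closed under twins, such that
\begin{itemize}
\item the members of $X$ agree on all formulae $\K_a\psi$ and $\C\psi$;
\item if they omit $\K_a\psi\in\Phi$, then some member omits $\psi$;
\item if a member omits $\D\psi\in\Phi$, then one of its twins omits $\psi$.
\end{itemize}
For an edge $ab$, an \emph{$ab$-block} consists of a family of $a$-views and a family of $b$-views, each with between $1$ and $\nu+2$ members, such that the families have the same union and every view of the first meets every view of the second. A \emph{system} is a set $\sys$ of views and blocks such that
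\begin{description}
\item[(S1)] the views of every block in $\sys$ are in $\sys$;
\item[(S2)] every $a$-view in $\sys$ occurs in an $ab$-block in $\sys$, for each $b\in N(a)$;
\item[(S3)] every type occurring in a view in $\sys$ occurs in a $b$-view in $\sys$, for each $b\in\Sigma$.
\end{description}
\end{definition}

A non-empty system defines a structure $\PP(\sys)$. A state consists of a type $\tau$, an $a$-view $X_a\in\sys$ containing $\tau$ for each agent $a$, and an $ab$-block $\rho_{ab}\in\sys$ containing $X_a$ and $X_b$ for each edge $ab$. The \emph{$a$-data} of the state are $X_a$ and the blocks of the edges at $a$. Atoms are evaluated on $\tau$. Two states are $R_G$-related if they have the same $a$-data for all $a\in G$; for $G=\Sigma$ we also require their types to be twins.

The types in a connected component of $\PP(\sys)$ agree on the formulae $\C\psi$. Call the component \emph{good} if, whenever they omit $\C\psi\in\Phi$, one of them omits $\psi$.

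\begin{lemma}\label{lem:system}
$\PP(\sys)$ is a $\Gamma$-pseudo-model. In a good component, a member of $\Phi$ is true at a state iff it belongs to its type.
\end{lemma}

\begin{proof}
We first note an \emph{extension property}. Suppose we are given $a$-data, or $a$-data and $b$-data with the same $ab$-block, and a type $\tau$ lying in the given one or two views. Then there is a state with these data and type $\tau$. To construct it, move outwards in $\Gamma$. On reaching a new agent $c$ along an edge whose block is already chosen, select a $c$-view of that block containing $\tau$; it exists because the two families have the same union. Then select blocks for the other edges at $c$ by (S1) and (S2). Start each remaining component of $\Gamma$ by (S3) and (S2). The choices never conflict, because $\Gamma$ is a forest.

Suppose two states have the same $ab$-block. The $a$-view of the first meets the $b$-view of the second, so some state has the $a$-data of the first and the $b$-data of the second. Hence $R_a\circ R_b$ and $R_b\circ R_a$ both amount to equality of $ab$-blocks.

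The second assertion follows by induction. A modal formula in the type of a state belongs to the types of all states accessible for its operator, and so does its argument. An omitted $\K_a\psi$ has a witness by the extension property. An omitted $\D\psi$ has one obtained by replacing the type with a twin. An omitted $\C\psi$ has one because the component is good.
\end{proof}

\begin{lemma}\label{lem:upper}
For a fixed forest $\Gamma$, $\Gamma$-satisfiability for $\lang(\{\Sigma\})$ is in \textbf{2ExpTime}. If no agent has two neighbours, it is in \textbf{NExpTime}.
\end{lemma}

\begin{proof}
Let $\theta$ be satisfied in a $\Gamma$-model $\M$, which we may take to be connected. Let $\tau(s)$ be the set of members of $\Phi$ true at $s$, and let $X_a(s)$ be the set of twins of the types $\tau(t)$ with $t\in[s]_a$. This is an $a$-view. The views of the classes in an $ab$-rectangle satisfy all conditions on a block except the size bound. A \emph{sample} of the rectangle is a block obtained by passing to subfamilies without changing their unions. One view per type suffices on each side, so a sample can be chosen to contain the views of any two given states of the rectangle. All views and samples arising from $\M$ form a system. Observe that a component containing all the types $\tau(s)$ is good and has a type containing $\theta$.

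Suppose first that $|\Sigma|\ge3$. A \emph{representative} of $s$ is a state with type $\tau(s)$, views $X_a(s)$, and samples of the rectangles of $s$ as blocks. Any two representatives of $s$ are connected: change one block at a time, each change being invisible to an agent outside that edge. If $s\,R_a\,t$, then $s$ and $t$ have $R_a$-related representatives, obtained by choosing common samples for the edges at $a$. So all representatives lie in one component. This remains true in any larger system.

The procedure starts with all views and blocks, of which there are $2^{2^{O(|\theta|)}}$. It deletes those violating (S1)--(S3) until the greatest system $\sys$ remains. It accepts iff some good component of $\PP(\sys)$ has a type containing $\theta$. This takes doubly exponential time. We have shown that it accepts every satisfiable formula, and the converse follows from Lemmas~\ref{lem:system} and~\ref{lem:pseudo}.

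Now suppose that no agent has two neighbours; this includes the case $|\Sigma|=2$. We find a system of size $2^{O(|\theta|)}$ with a component containing all the types $\tau(s)$. If $\Gamma$ is connected, it is a single edge and $\M$ is a single rectangle. One sample and its views then suffice.

Otherwise, for each triple $(\tau,\tau',a)$ such that some $R_a$-related states $s,t$ have types $\tau,\tau'$, choose one such pair. Keep the view $X_a(s)$. If $a$ has a neighbour $b$, also keep a sample of the $ab$-rectangle of $s$ containing this view, and all views of that sample. Conditions (S1) and (S2) hold by construction. Condition (S3) follows from the triples $(\tau,\tau,b)$ and closure under twins. In the resulting pseudo-model, any two states with the same type are connected, since their data can be changed on one component of $\Gamma$ at a time. By the extension property, each chosen triple is realized by two $R_a$-related states. So all the types $\tau(s)$ occur in one component.

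As $\Gamma$ is fixed, these pseudo-models have size $2^{O(|\theta|)}$. By Lemma~\ref{lem:pseudo}, it suffices to guess a $\Gamma$-pseudo-model of this size and evaluate $\theta$ in it.
\end{proof}

\subsection{Lower bounds}

The next reduction is related to the \textbf{2ExpTime} lower bound of Artale, Lutz and Toman~\cite{ALT07} for a description logic combined with $\mathbf{S5}$.

\begin{lemma}\label{lem:lower}
If some agent has two neighbours in the forest $\Gamma$, then $\Gamma$-satisfiability for $\lang(\{\Sigma\})$ is \textbf{2ExpTime}-hard.
\end{lemma}

\begin{proof}
Let $a$ and $c$ be distinct neighbours of $b$; they are not adjacent. By~\cite{CKS81}, it suffices to reduce acceptance by an alternating Turing machine using $2^n$ cells, where $n$ is polynomial in the length of the input. We may assume that all its computations halt, that the head never leaves these cells, and that each non-halting configuration has two successors. Write a configuration as a word $\gamma$ indexed by $\mathbb{Z}_{2^n}$, with the machine state attached to the scanned symbol. For $j=1,2$, the symbol at position $i$ of the $j$th successor is given by a fixed function $\nx_j$ of the symbols at positions $i-1,i,i+1$. Halting configurations are their own successors.

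Use atoms to encode, at each state, two numbers $x,y\in\mathbb{Z}_{2^n}$ and symbols $\sigma^e_j$ and $\omega^e_{j,\eta}$, where $e\in\{a,c\}$, $j\in\{0,1,2\}$ and $\eta\in\{-1,0,1\}$. Let $\bar e$ be the other member of $\{a,c\}$. Let $\chi$ express the following for both values of $e$.
\begin{enumerate}
\item Agent $e$ knows the values of $x$ and all $\sigma^e_j$. Agent $b$ knows the values of $y$ and all $\omega^e_{j,\eta}$.
\item $\neg\K_b(x\ne y)$ and $\neg\K_e(y\ne x+1)$.
\item If $x=y+\eta$, then $\sigma^e_j=\omega^e_{j,\eta}$. Also, $\omega^e_{j,0}=\nx_j(\omega^e_{0,-1},\omega^e_{0,0},\omega^e_{0,1})$ for $j=1,2$.
\item The symbol $\sigma^e_0$ does not carry a rejecting state. If it carries a universal (existential) state, then $\neg\K_e\neg\K_b(\sigma^{\bar e}_0=\sigma^e_j)$ holds for both (for some) $j\in\{1,2\}$.
\end{enumerate}
Let $\iota$ say that $\sigma^a_0$ is the symbol at position $x$ of the initial configuration. The formula $\C\chi\wedge\K_a\K_b\iota$ can be constructed in polynomial time.

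Suppose it is true at $s_0$ in a connected $\Gamma$-model, and consider an $eb$-rectangle. By~2, all values of $x$ and of $y$ occur in it. Every $e$-class meets every $b$-class, so by 1 and~3 each $\sigma^e_j$ is a function of $x$ on the rectangle. These functions are words $\gamma_0,\gamma_1,\gamma_2$, and $\gamma_j$ results from $\gamma_0$ by the rule $\nx_j$ for $j=1,2$. Say that the rectangle \emph{encodes} $\gamma_0$. A $b$-class supplied by~4 contains all values of $x$, so the $\bar eb$-rectangle through it encodes $\gamma_j$. By induction on the height of the computation tree, the machine accepts from every reachable configuration encoded by some rectangle. The $ab$-rectangle of $s_0$ encodes the initial configuration.

Conversely, suppose that the machine accepts. Take as states all tuples $(\gamma^a,\gamma^c,x,y)$, where $\gamma^a$ and $\gamma^c$ are reachable configurations from which it accepts. Agent $e\in\{a,c\}$ observes exactly $(\gamma^e,x)$, agent $b$ observes exactly $(\gamma^a,\gamma^c,y)$, and the other agents get the identity relation. Both compositions of $R_e$ and $R_b$ amount to equality of $\gamma^e$, so this is a $\Gamma$-model. Let $\sigma^e_j$ and $\omega^e_{j,\eta}$ be the symbols at positions $x$ and $y+\eta$ of the $j$th successor of $\gamma^e$, or of $\gamma^e$ itself if $j=0$. Then $\chi$ holds everywhere; for~4, replace $\gamma^{\bar e}$ by an accepting successor of $\gamma^e$. Finally, $\K_a\K_b\iota$ holds wherever $\gamma^a$ is initial.
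\end{proof}

\begin{theorem}\label{thm:complexity}
For a fixed graph $\Gamma$ on at least two agents, $\Gamma$-satisfiability for the language of \mael\ is
\begin{enumerate}
\item \textbf{ExpTime}-complete if $\Gamma$ has no edges;
\item \textbf{NExpTime}-complete if $\Gamma$ has maximum degree one;
\item \textbf{2ExpTime}-complete if $\Gamma$ is a forest of maximum degree at least two;
\item undecidable if $\Gamma$ has a cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Case 1 is known~\cite{GS08,HM92}. In case 2, hardness follows from the \textbf{NExpTime}-hardness of satisfiability for two commuting equivalence relations~\cite{Marx99,GKWZ03}, by giving the other agents the identity. The remaining assertions are Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Corollary~\ref{cor:main}.
\end{proof}

\section{Concluding remarks}

We have determined which commutation assumptions and which common knowledge operators can be combined in a decidable logic with distributed knowledge among all agents. Distributed knowledge for smaller coalitions is covered on forests. For tame pairs whose graph has a cycle, we leave its effect open: the unwinding of Section~4 preserves $\D_\Sigma$, but not the other intersections. Our exact complexity bounds concern only the language of \mael, and the bound proved for general tame pairs is non-elementary. It would also be useful to know whether the systems of Section~6 can be built incrementally, in the manner of the tableaux of~\cite{GS08}.

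\begin{thebibliography}{99}\small

\bibitem{AGS13} M.~Ajspur, V.~Goranko and D.~Shkatov. Tableau-based decision procedure for the multiagent epistemic logic with all coalitional operators for common and distributed knowledge. \emph{Logic Journal of the IGPL} 21, 2013. arXiv:1201.5346.

\bibitem{ALT07} A.~Artale, C.~Lutz and D.~Toman. A description logic of change. In \emph{Proc.\ IJCAI}, 2007.

\bibitem{ABM19} N.~Aubrun, S.~Barbieri and E.~Moutot. The domino problem is undecidable on surface groups. In \emph{Proc.\ MFCS}, 2019.

\bibitem{Berger66} R.~Berger. \emph{The Undecidability of the Domino Problem}. Memoirs of the AMS 66, 1966.

\bibitem{BFMT23} A.~Burigana, P.~Felli, M.~Montali and N.~Troquard. A semantic approach to decidability in epistemic planning. In \emph{Proc.\ ECAI}, 2023. arXiv:2307.15485.

\bibitem{CKS81} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28, 1981.

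\bibitem{Davis08} M.~W. Davis. \emph{The Geometry and Topology of Coxeter Groups}. Princeton University Press, 2008.

\bibitem{DR95} V.~Diekert and G.~Rozenberg, editors. \emph{The Book of Traces}. World Scientific, 1995.

\bibitem{FHV92} R.~Fagin, J.~Y. Halpern and M.~Y. Vardi. What can machines know? On the properties of knowledge in distributed systems. \emph{Journal of the ACM} 39, 1992.

\bibitem{GKWZ03} D.~Gabbay, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{GSh98} D.~Gabbay and V.~Shehtman. Products of modal logics, part 1. \emph{Logic Journal of the IGPL} 6, 1998.

\bibitem{GS08} V.~Goranko and D.~Shkatov. Tableau-based decision procedure for the multi-agent epistemic logic with operators of common and distributed knowledge. In \emph{Proc.\ SEFM}, 2008.

\bibitem{HM92} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence} 54, 1992.

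\bibitem{KSW26} R.~Kontchakov, D.~Shkatov and F.~Wolter. Fusions of one-variable first-order modal logics. arXiv:2603.04512, 2026.

\bibitem{LMR00} A.~Lomuscio, R.~van der Meyden and M.~Ryan. Knowledge in multiagent systems: initial configurations and broadcast. \emph{ACM Transactions on Computational Logic} 1, 2000. arXiv:cs/9909019.

\bibitem{Mad80} R.~Maddux. The equational theory of $\mathrm{CA}_3$ is undecidable. \emph{Journal of Symbolic Logic} 45, 1980.

\bibitem{Marx99} M.~Marx. Complexity of products of modal logics. \emph{Journal of Logic and Computation} 9, 1999.

\bibitem{PT91} S.~Passy and T.~Tinchev. An essay in combinatory dynamic logic. \emph{Information and Computation} 93, 1991.

\bibitem{Pratt79} V.~R. Pratt. Models of program logics. In \emph{Proc.\ FOCS}, 1979.

\bibitem{Seg73} K.~Segerberg. Two-dimensional modal logic. \emph{Journal of Philosophical Logic} 2, 1973.

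\end{thebibliography}

\end{document}
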